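# Perfect $L_\infty$-induced deconvolution for fully disturbed linear stochastic systems with one multiplicative noise and its application to fault reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the optimal peak-to-peak gain of a deconvolution filter tends to zero with the sensor noise. The plant is a mean-square stable linear Itô system with one Wiener process, state- and input-dependent noise, and direct feedthrough. The optimum is over all causal filters, linear or not. For plants in which only the drift is uncertain, we give an algebraic condition in terms of a deterministic discrete-time system that is built from the noise coefficients and observed at every second step. The condition is always sufficient. It is also necessary when the plant is fully disturbed, meaning that inputs which affect neither the diffusion nor the sensors directly can produce any drift. For such plants the optimal gain either has a positive floor or is bounded by a power of the noise level, whereas linear filters succeed only if the estimated signal is a static function of the noiseless measurement. For fully disturbed plants without feedthrough, we also obtain a necessary and sufficient condition when all matrices lie in a polytope. The results are applied to sensor fault reconstruction.

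**Keywords:** $L_\infty$-induced deconvolution; linear stochastic system; input-dependent noise; nonlinear filter; polytopic uncertainty; fault reconstruction

## 1. Introduction

A deconvolution filter recovers an unknown input, or a combination of inputs and states, from measurements. Before designing one, it is useful to know whether its error can be removed by better sensors or is intrinsic to the plant.

Two kinds of model uncertainty are common in this problem: polytopic parameters and multiplicative white noise. For multiplicative noise, $H_\infty$ theory is developed in [3,4], and Berman and Shaked [2] introduced a linear matrix inequality (LMI) bound on the mean-square peak-to-peak gain. Tabarraie [1] extended this bound to input-dependent noise and used it for robust deconvolution and fault reconstruction. These designs certify the performance of a linear filter. They do not say what an arbitrary filter can achieve.

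Without multiplicative noise, the limits of accuracy are classical and are governed by the invertibility and zeros of the plant [5–7]. For nonlinear filtering of a Markov signal with known law, the corresponding question was studied by van Handel [8]. Kjellqvist [9] gave minimax performance bounds for finite families of deterministic models.

With multiplicative noise, the quadratic variation of the output carries information about the state. This idea is well established for models with known statistics [10–12], and Mellone and Scarciotti [13] estimate past Wiener increments for output regulation. In the setting of [1], however, the input is an arbitrary non-anticipative process that enters the diffusion coefficient. It can cancel or imitate the fluctuations that the filter is trying to read. To our knowledge, no necessary and sufficient condition has been published for this setting.

We show that the information which survives such inputs is described by the recursion

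$$d_{i+1}=Gd_i+Hu_i,$$

where $G$ and $H$ are the state- and input-dependent noise coefficients, **with measurements available only at even $i$**. The odd measurements are lost because a filter cannot distinguish a Wiener process from its negative.

Theorem 1 treats an uncertain drift and arbitrary known feedthrough. It gives the exact condition, an explicit filter, and power-law upper and lower bounds. Theorem 2 gives the exact condition when all matrices are uncertain and there is no feedthrough. Theorem 3 applies the results to faults, including a case in which every sensor is faulty. Throughout, there is one Wiener process and the plant is mean-square stable. The necessity statements assume a fully disturbed plant (Definition 3).

**Notation.** $|\cdot|$ is the Euclidean or induced matrix norm, and $D^+$ is the pseudoinverse of $D$. For a process $f$, set

$$\|f\|_\infty=\sup_t\big(E|f(t)|^2\big)^{1/2},\qquad \|f\|_2=\Big(\int E|f(t)|^2dt\Big)^{1/2}.$$

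The symbol $\|\cdot\|$ denotes either of these norms, fixed throughout. Thus every result holds for both peak-to-peak and $H_\infty$ gains. Signals are extended by zero to negative times, and Wiener processes by independent increments. $K$ denotes positive constants that may change from line to line. They do not depend on the inputs, the uncertain parameter, the noise level or the tuning parameters.

## 2. Problem formulation

Consider the system

$$\begin{aligned}
dx&=(Ax+B\omega)\,dt+(Gx+H\omega)\,d\beta,\qquad x(0)=0,\\
y&=Cx+D\omega+\delta\nu,\\
z&=Lx+M\omega,
\end{aligned}\tag{1}$$

where $x\in\Re^n$, $y\in\Re^r$, and $\beta$ is a standard scalar Wiener process. The unknown input $\omega$ and the sensor noise $\nu$ are progressively measurable and have finite norm. This is the model of [1], where the matrices are called $A,B_1,G_1,G_2,C_2,D_2,C_1,D_{11}$, with additional sensor noise of level $\delta>0$. The matrices are affine functions of an unknown constant $\alpha$ in a compact polytope.

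**Definition 1.** The system is exponentially stable in mean square (ESMS) if, for $\omega=0$ and every initial state, $E|x(t)|^2\le Ke^{-t/K}|x(0)|^2$.

We assume that (1) is ESMS for every $\alpha$. The solution $Q>0$ of $A^TQ+QA+G^TQG=-I$ is then continuous in $\alpha$. Itô's formula for $x^TQx$ gives the standard estimate

$$\|x\|\le K\|\omega\|\quad\text{for all }\alpha.\tag{2}$$

A *filter* is any deterministic causal map from paths $y$ to paths $\hat z$ that produces a measurable process. It may depend on $\delta$, but it observes neither $\alpha$ nor $\beta$. Its gain is the least $\gamma$ such that

$$\|z-\hat z\|\le\gamma\|(\omega,\nu)\|\tag{3}$$

for all $\alpha$, all filtered probability spaces carrying $\beta$, and all inputs.

Let $\gamma^*(\delta)$ be the infimum of the gain over all filters. Let $\gamma_{\rm lin}(\delta)$ be the infimum over linear filters $\hat z(t)=\int_{[0,t]}\mu(d\tau)y(t-\tau)$, where $\mu$ is a locally finite matrix measure. This class contains the linear state-space filters of every order.

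**Definition 2.** *Perfect deconvolution* is possible if $\gamma^*(\delta)\to0$ as $\delta\to0$.

**Definition 3.** The plant is *fully disturbed* at $\alpha$ if $B(\ker H\cap\ker D)=\Re^n$ at that parameter value.

This holds, for example, when each state equation has its own additive disturbance.

## 3. Main results

In this section and the next, only $A$ and $B$ are uncertain. Introduce the auxiliary system

$$d_{i+1}=Gd_i+Hu_i,\qquad y_i=Cd_i+Du_i,\qquad i\ge0.\tag{4}$$

Let $\mathcal D_j$ be the set of initial states for which some input sequence gives $y_0=y_2=\dots=y_{2j}=0$. Let $\mathcal D$ be the set for which some input sequence gives $y_i=0$ at every even $i$. Define spaces of row vectors by $\mathcal O_{-1}=\{0\}$ and

$$\mathcal O_{j+1}=\{cG^2-\rho C:\ c\in\mathcal O_j,\ \rho\in\Re^{1\times r},\ cH=0,\ cGH=\rho D\}.\tag{5}$$

This is the classical strong observability algorithm [14,15], applied to two steps of (4) at a time.

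**Lemma 1.** $\mathcal O_j$ is the annihilator of $\mathcal D_j$, and $\mathcal D_j=\mathcal D$ for $j\ge n-1$.

**Proof.** See Appendix A.

Set

$$J=MD^+,\qquad \bar L=L-JC,\qquad \gamma_0=|M-JD|.\tag{6}$$

Thus $\gamma_0$ is the norm of $M$ restricted to $\ker D$. The *depth* $k$ is the least $j\ge0$ for which all rows of $\bar L$ lie in $\mathcal O_j$, with $k=\infty$ if there is none. By Lemma 1, $k<\infty$ exactly when $\bar L\mathcal D=0$, and then $k\le n-1$.

We now construct the nonlinear element that carries out one step of (5). Write

$$\nabla_hY(t)=\frac{Y(t)-Y(t-h)}{\sqrt h},\qquad \mathcal A_\ell Y(t)=\frac1\ell\int_{t-\ell}^tY(\tau)\,d\tau,$$

and let $[u]_R$ be $u$ clipped to $[-R,R]$. Let $1/\varepsilon$ be a positive integer, and put

$$h_1=\varepsilon^{40},\quad N_1=\varepsilon^{-20},\quad h=\varepsilon^{16},\quad N=\varepsilon^{-14}.$$

Set $\psi(u,v,w)=w[u/w]_{\varepsilon^{-7}}[v/w]_{1/\varepsilon}$ for $w>0$, and $\psi(u,v,0)=0$. For a scalar signal $Y$, define

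$$V[Y](t)=\frac{\sqrt{\pi/2}}{N_1}\sum_{i=0}^{N_1-1}|\nabla_{h_1}Y(t-ih_1)|,\tag{7}$$

$$\Phi_\varepsilon[Y](t)=\frac1N\sum_{i=0}^{N-1}\psi\big(\nabla_hV[Y](t-ih),\ \nabla_hY(t-ih),\ V[Y](t-ih-h)\big).\tag{8}$$

**Lemma 2.** Let the scalar processes $Y$ and $g$ start at zero and satisfy

$$dY=a_1dt+g\,d\beta,\qquad dg=a_2dt+\sigma\,d\beta,$$

with progressively measurable coefficients. Put $\Lambda=\|g\|+\|\sigma\|+\|a_1\|+\|a_2\|$. Then

$$\|\Phi_\varepsilon[Y]-\mathcal A_{\varepsilon^2}\sigma\|\le K\varepsilon\Lambda.\tag{9}$$

For arbitrary measurable processes $Y_1,Y_2$,

$$\|\Phi_\varepsilon[Y_1]-\Phi_\varepsilon[Y_2]\|\le K\varepsilon^{-29}\|Y_1-Y_2\|.\tag{10}$$

**Proof.** See Appendix B.

**Remark 1.** Formula (7) is a realized power variation [16], and (8) is a clipped relative of the leverage estimators in [17]. Lemma 2 assumes only second moments, no continuity of $\sigma$, and no lower bound on $|g|$. A worst-case input can violate each of those stronger hypotheses. The treatment of small $g$ uses the idea behind Tanaka's formula and Norris's lemma [18]: a semimartingale cannot accumulate much quadratic variation while it is close to zero.

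## 4. Perfect deconvolution with uncertain drift

For rows $c\in\mathcal O_j$, define estimates $X_c^\varepsilon$ of $cx$ by induction on $j$, fixing one representation of each row. If $c=\rho C$ with $\rho D=0$, set $X_c^\varepsilon=\rho y$. If $c'=cG^2-\rho C$ is as in (5), set

$$X_{c'}^\varepsilon=\Phi_\varepsilon\big[X_c^{\varepsilon^{30}}\big]-\rho\,\mathcal A_{\varepsilon^2}y.\tag{11}$$

When $k<\infty$, apply this to the rows of $\bar L$ and put

$$\hat z=Jy+X_{\bar L}^\varepsilon.\tag{12}$$

This filter has finite memory, is globally Lipschitz, and does not involve $A$ or $B$.

**Theorem 1.** Consider the ESMS system (1), with only $A$ and $B$ uncertain. For all sufficiently small $\delta>0$, the following hold.

(a) $\gamma^*(\delta)\ge\gamma_0$. If $k<\infty$, the filter (12) with a suitable $\varepsilon$ has gain at most $\gamma_0+K\delta^{30^{-k}}$.

(b) Suppose that $\gamma_0=0$ and that the plant is fully disturbed at some $\alpha$. If $k=\infty$, then $\gamma^*(\delta)\ge1/K$. If $1\le k<\infty$, then

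$$K^{-1}\delta^{4^{-k}}\le\gamma^*(\delta)\le K\delta^{30^{-k}},\qquad \gamma_{\rm lin}(\delta)\ge1/K.\tag{13}$$

**Proof.** See Appendix C.

**Corollary 1.** (*Perfect deconvolution*) Let the system of Theorem 1 be fully disturbed at some $\alpha$. Perfect deconvolution is possible if and only if both of the following hold:

1. $\ker D\subset\ker M$.
2. Every trajectory of (4) with $y_0=y_2=y_4=\dots=0$ satisfies $Ld_0+Mu_0=0$.

It is possible with linear filters if and only if $[L\ \ M]=J_0[C\ \ D]$ for some matrix $J_0$.

**Proof.** Condition 1 says that $\gamma_0=0$. In that case $Ld_0+Mu_0=\bar Ld_0+Jy_0$, so condition 2 says that $k<\infty$. The last condition says that $\gamma_0=0$ and $k=0$, in which case (12) is linear. Now apply Theorem 1. ∎

**Remark 2.** For state estimation without feedthrough ($L=I$, $D=0$, $M=0$), the condition is $\mathcal D=0$. By the rank test for strong observability [15, Ch. 7], this is equivalent to

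$$\operatorname{rank}\begin{bmatrix}sI-G^2&H&GH\\ C&0&0\end{bmatrix}=n+\operatorname{rank}[H\ \ GH]\quad\text{for all }s\in\mathbb C.$$

**Remark 3.** Under (13), $\gamma_{\rm lin}/\gamma^*\to\infty$. No improvement of an LMI design, and no increase in the order of a linear filter, removes this loss. If $G=0$ and $H=0$, the depth is $0$ or $\infty$, so the intermediate case is created by the multiplicative noise.

## 5. Perfect deconvolution with polytopic uncertainty

We now let the noise coefficients and output matrices be uncertain as well. The filter must then separate trajectories of different models.

**Theorem 2.** Consider the ESMS system (1) with $D=0$ and $M=0$, and with $A,B,G,H,C,L$ depending on $\alpha$. Consider the following condition.

**(P)** For all $\alpha,\alpha'$ in the polytope and $s\in\{1,-1\}$, any sequences satisfying

$$\begin{gathered}
d_{i+1}=G(\alpha)d_i+H(\alpha)u_i,\qquad d'_{i+1}=G(\alpha')d'_i+H(\alpha')u'_i,\\
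C(\alpha)d_i=s^iC(\alpha')d'_i\qquad(i\ge0)
\end{gathered}\tag{14}$$

also satisfy $L(\alpha)d_0=L(\alpha')d'_0$.

(a) If (P) holds, perfect deconvolution is possible.

(b) If (P) fails and the plant is fully disturbed at every $\alpha$, then $\inf_{\delta>0}\gamma^*(\delta)>0$.

**Proof.** See Appendix D.

**Remark 4.** For each $(\alpha,\alpha',s)$, condition (P) is a subspace computation in dimension $2n$. It does not require that $\alpha$ be identifiable or that the matrices have constant rank. The filter in (a) is of moving-horizon type. Its analysis uses compactness and gives no rate.

## 6. Application to fault reconstruction

Replace the outputs in (1) by

$$y=Cx+D\omega+Ff+\delta\nu,\qquad z=f,\tag{15}$$

where $f$ is a sensor fault. The scheme in [1] assumes that some sensors are fault-free. Part (b) below shows when this assumption can be dropped for incipient faults.

**Theorem 3.** Let the plant be ESMS, with only $A$ and $B$ uncertain, and fully disturbed at some $\alpha$.

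(a) Let $f$ be an arbitrary additional input. Perfect reconstruction is possible if and only if $Du+F\varphi=0$ implies $\varphi=0$, and every trajectory of (4) with $y_i\in\operatorname{im}F$ at all even $i$ has $y_0=0$.

(b) Let $H=0$, $D=0$ and $F=I$, so that every sensor may be faulty. Let $\dot f=-f+\omega_f$ and $f(0)=0$, where $\omega_f$ is an additional unknown input. Perfect reconstruction is possible if and only if

$$\ker G^n\subset\ker C.\tag{16}$$

In particular, it is possible whenever $G$ is nonsingular. With linear filters it is possible only if $C=0$.

**Proof.** See Appendix E.

## 7. Illustrative examples

In both examples $n=2$ and $A=-\kappa I$, with $\kappa$ large enough for mean-square stability.

### 7.1. Unknown input estimation

Let $\omega_1,\omega_2$ be additive disturbances in the two state equations. Take $G=(g_{ij})$, $H\omega=(\eta_1,\eta_2)^T\omega_3$, and

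$$y=(x_1,\ x_2+\omega_3)^T+\delta\nu,\qquad z=\omega_3.$$

Here $\gamma_0=0$, $\bar L=[0\ \ {-1}]$, and $\mathcal O_0$ is spanned by $[1\ \ 0]$. If $\eta_1\ne0$, recursion (5) adds nothing. If $\eta_1=0$, it adds a row with second entry $g_{12}(\operatorname{tr}G-\eta_2)$. Hence perfect deconvolution is possible exactly when

$$\eta_1=0,\qquad g_{12}\ne0,\qquad \operatorname{tr}G\ne\eta_2.$$

It is never possible with linear filters. If all outputs of (4) were available, the first two conditions would already determine $d_0$. The third is due to the loss of the odd outputs.

### 7.2. Uncertain noise coefficients

Take $B=I$, $C=[1\ \ 0]$, $L=[0\ \ 1]$, with $H,D,M$ zero. For $\alpha\in[2,3]$, compare

$$G_a(\alpha)=\begin{bmatrix}\alpha&1\\0&\alpha\end{bmatrix},\qquad G_b(\alpha)=\begin{bmatrix}\alpha&1\\0&1\end{bmatrix}.$$

Each individual model has depth one.

For $G_a$, the outputs in (14) are combinations of $\alpha^i$ and $i\alpha^i$, and they determine the initial state. Thus (14) forces either $d_0=d_0'=0$, or $\alpha=s\alpha'$ and $d_0=d_0'$. Condition (P) holds.

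For $G_b$, the initial state $(1,1-\alpha)^T$ gives the constant output $1$ for every $\alpha$, while $Ld_0=1-\alpha$. Condition (P) fails, and every robust filter has an error floor.

## 8. Conclusions

For stable, fully disturbed systems with one Wiener process, we have characterized perfect deconvolution over all causal filters in two settings: uncertain drift with arbitrary feedthrough, and full polytopic uncertainty without feedthrough. In both, the answer is independent of the drift.

The two exponents in (13) do not match, and the filter (12) is not tuned for practical noise levels. The lower bound shows, however, that an exponent decreasing exponentially with the depth is unavoidable. We have not treated several Wiener processes, necessity for plants that are not fully disturbed, or feedthrough combined with full polytopic uncertainty.

## Appendix A. Proof of Lemma 1

Put $\mathcal D_{-1}=\Re^n$. By definition, $d\in\mathcal D_{j+1}$ exactly when some $u_0,u_1$ satisfy

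$$Cd+Du_0=0,\qquad G^2d+GHu_0+Hu_1\in\mathcal D_j.\tag{A.1}$$

Suppose that $\mathcal O_j$ is the annihilator of $\mathcal D_j$. The linear equations (A.1) are solvable exactly when every combination of them that eliminates $u_0,u_1$ also annihilates $d$. These combinations are the rows in (5), which proves the first claim by induction.

The spaces $\mathcal D_j$ decrease, and by (A.1) they remain constant once two consecutive ones agree. There are at most $n$ strict decreases, so $\mathcal D_{n-1}=\mathcal D_n$. From this space, (A.1) continues a trajectory indefinitely. Hence $\mathcal D_{n-1}=\mathcal D$. ∎

## Appendix B. Proof of Lemma 2

**Step 1: Lipschitz bounds.** Differentiating in each clipping region shows that the Lipschitz constants of $\psi$ in $u,v,w$ are at most $\varepsilon^{-1},\varepsilon^{-7},\varepsilon^{-8}$, respectively. These bounds extend to $w=0$ because $|\psi|\le\varepsilon^{-8}w$. The Lipschitz constants of $V$ and $\nabla_h$ are at most $K\varepsilon^{-20}$ and $2\varepsilon^{-8}$. This proves (10).

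**Step 2: estimation of $|g|$.** Assume $\Lambda<\infty$. For $0<\tau\le1$, Itô's isometry gives

$$\|g-g(\cdot-\tau)\|+\|\nabla_\tau Y-g(\cdot-\tau)\nabla_\tau\beta\|\le K\sqrt\tau\,\Lambda.\tag{B.1}$$

In (7), first replace $\nabla_{h_1}Y$ by $g(\cdot-h_1)\nabla_{h_1}\beta$. This costs $K\varepsilon^{20}\Lambda$. Next replace $\sqrt{\pi/2}\,|\nabla_{h_1}\beta|$ by its mean $1$. The errors are martingale differences, so this costs $KN_1^{-1/2}\Lambda$. Finally, remove the delays in $g$, which are at most $\varepsilon^{20}$. We obtain

$$\|V[Y]-|g|\|\le K\varepsilon^{10}\Lambda.$$

By Step 1 and (B.1), replacing $V[Y]$ by $|g|$ and $\nabla_hY$ by $g(\cdot-h)\nabla_h\beta$ in (8) costs at most

$$K(\varepsilon^{-1}\varepsilon^{-8}\varepsilon^{10}+\varepsilon^{-7}\varepsilon^8+\varepsilon^{-8}\varepsilon^{10})\Lambda\le K\varepsilon\Lambda.$$

Fix $t$ and write

$$t_i=t-\varepsilon^2+ih,\quad g_i=g(t_i),\quad \Delta_i=g_{i+1}-g_i,\quad \xi_i=\nabla_h\beta(t_{i+1}).$$

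After the replacements, the summands in (8) are

$$T_i=\psi\big((|g_{i+1}|-|g_i|)/\sqrt h,\ g_i\xi_i,\ |g_i|\big),\qquad 0\le i<N.$$

Put $q(t)=\int_{t-\varepsilon^2}^tE(\sigma^2+a_2^2)\,d\tau$. In both norms, $\|\sqrt q\|\le\varepsilon\Lambda$. It therefore suffices to prove

$$E\Big|\frac1N\sum_iT_i-\mathcal A_{\varepsilon^2}\sigma(t)\Big|^2\le Kq(t).\tag{B.2}$$

If $|\Delta_i|\le\varepsilon|g_i|$, there is no sign change and the first clipping is inactive, so $T_i=\Delta_i[\xi_i]_{1/\varepsilon}/\sqrt h$. In every case, $|T_i|\le|\Delta_i|/(\varepsilon\sqrt h)$. Hence

$$\Big|\frac1N\sum_i\Big(T_i-\frac{\Delta_i[\xi_i]_{1/\varepsilon}}{\sqrt h}\Big)\Big|\le2\varepsilon^5Z,\qquad Z=\sum_i|\Delta_i|\mathbf 1_{\{|\Delta_i|>\varepsilon|g_i|\}}.\tag{B.3}$$

**Step 3: the bound $EZ^2\le K\varepsilon^{-10}q(t)$.** Let $S_i=(\sum_{j<i}\Delta_j^2)^{1/2}$. For any $m_i\in[-1,1]$ known at time $t_i$, Itô's isometry gives

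$$ES_N^2\le2q(t),\qquad E\Big|\sum_im_i\Delta_i\Big|^2\le2q(t).\tag{B.4}$$

If $|\Delta_i|>\varepsilon^5S_i$, then

$$\Delta_i^2=(S_{i+1}-S_i)(S_{i+1}+S_i)\le3\varepsilon^{-5}|\Delta_i|(S_{i+1}-S_i).$$

These indices contribute at most $3\varepsilon^{-5}S_N$ to $Z$.

Let $I$ be the set of remaining indices that contribute to $Z$. For $i\in I$ we have $\varepsilon|g_i|<|\Delta_i|\le\varepsilon^5S_i$. Thus $S_i>0$ and $|g_i|,|g_{i+1}|\le2\varepsilon^4S_i$.

Consider the convex functions $\phi_i(u)=(u^2+\varepsilon^8S_i^2)^{1/2}$, which increase with $i$. Put $m_i=\phi_i'(g_i)$, with $m_i=0$ if $g_i=S_i=0$. If $S_i>0$, then $\phi_i''\ge5^{-3/2}/(\varepsilon^4S_i)$ on $|u|\le2\varepsilon^4S_i$. It follows that

$$\phi_{i+1}(g_{i+1})-\phi_i(g_i)-m_i\Delta_i$$

is always nonnegative, and is at least $\Delta_i^2/(23\varepsilon^4S_N)$ for $i\in I$. Summing gives

$$\sum_{i\in I}\Delta_i^2\le23\varepsilon^4S_N\Big(|g_N-g_0|+\varepsilon^4S_N+\Big|\sum_im_i\Delta_i\Big|\Big).$$

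By (B.4) and the Cauchy–Schwarz inequality, the right side has expectation at most $K\varepsilon^4q(t)$. Consequently,

$$E\Big(\sum_{i\in I}|\Delta_i|\Big)^2\le KN\varepsilon^4q(t)=K\varepsilon^{-10}q(t),$$

which proves the bound on $Z$.

**Step 4: the main term.** Put

$$U_i=\frac{\Delta_i[\xi_i]_{1/\varepsilon}}{\sqrt h}-\frac1h\int_{t_i}^{t_{i+1}}\sigma\,d\tau,\qquad q_i=\frac1h\int_{t_i}^{t_{i+1}}E(\sigma^2+a_2^2)\,d\tau.$$

Then $EU_i^2\le K\varepsilon^{-2}q_i$. Let $E_i$ denote conditional expectation at time $t_i$. Itô's isometry gives

$$E_iU_i=h^{-1/2}E_i\Big[\xi_i\int_{t_i}^{t_{i+1}}a_2\,d\tau+\Delta_i\big([\xi_i]_{1/\varepsilon}-\xi_i\big)\Big].$$

Since $E_i([\xi_i]_{1/\varepsilon}-\xi_i)^2\le\varepsilon^2E\xi_i^4$, the conditional Cauchy–Schwarz inequality yields $E(E_iU_i)^2\le K\varepsilon^2q_i$. The variables $U_i-E_iU_i$ are orthogonal, so

$$E\Big|\frac1N\sum_iU_i\Big|^2\le K\Big(\varepsilon^2+\frac{\varepsilon^{-2}}N\Big)\frac1N\sum_iq_i\le Kq(t).$$

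Together with (B.3) and Step 3, this proves (B.2). ∎

## Appendix C. Proof of Theorem 1

**Step 1: the upper bound.** We show by induction that, for $c\in\mathcal O_j$,

$$\|X_c^\varepsilon-cx\|\le K\big(\varepsilon\|\omega\|+\varepsilon^{1-30^j}\delta\|\nu\|\big).\tag{C.1}$$

For $j=0$, the error is $\delta\rho\nu$. For the induction step, let $c'=cG^2-\rho C$ with $cH=0$ and $cGH=\rho D$. Lemma 2 applies with

$$Y=cx,\qquad g=cGx,\qquad \sigma=cG^2x+cGH\omega=c'x+\rho(y-\delta\nu),$$

and $\Lambda\le K\|\omega\|$ by (2). Writing $\mathcal A=\mathcal A_{\varepsilon^2}$, the error of (11) is

$$\big(\Phi_\varepsilon[X_c^{\varepsilon^{30}}]-\Phi_\varepsilon[Y]\big)+\big(\Phi_\varepsilon[Y]-\mathcal A\sigma\big)+c'(\mathcal Ax-x)-\delta\rho\mathcal A\nu.$$

By (10) and the induction hypothesis, the first term has norm at most

$$K\varepsilon^{-29}\big(\varepsilon^{30}\|\omega\|+\varepsilon^{30-30^{j+1}}\delta\|\nu\|\big).$$

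The second and third terms have norm at most $K\varepsilon\|\omega\|$, by (9) and Itô's isometry. The fourth has norm at most $K\delta\|\nu\|$. This proves (C.1).

Now $z=J(y-\delta\nu)+\bar Lx+(M-JD)\omega$. Taking $1/\varepsilon=\lceil\delta^{-30^{-k}}\rceil$ proves the upper bound in (a).

**Step 2: two tools for lower bounds.** Suppose that two solutions of (1) on the same probability space, possibly with different Wiener processes and parameters, have the same measurement path. Every filter gives them the same estimate, so

$$\gamma^*(\delta)\ge\frac{\|z-z'\|}{\|(\omega,\nu)\|+\|(\omega',\nu')\|}.\tag{C.2}$$

If the plant is fully disturbed, $B$ has a right inverse $B^\sharp$ with range in $\ker H\cap\ker D$. Any process starting at zero with $dx=a\,dt+(Gx+H\omega^0)d\beta$ is then a solution of (1), with input

$$\omega=\omega^0+B^\sharp(a-Ax-B\omega^0).\tag{C.3}$$

Moreover, $D\omega=D\omega^0$. Below, $\chi\ge0$ is a fixed nonzero smooth function supported in $(0,1)$.

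**Step 3: $\gamma^*\ge\gamma_0$.** Let $u\in\ker D$ be a unit vector and let $0<\tau\le1$. Take $\omega=u\mathbf 1_{[0,\tau]}$ and $\omega'=-\omega$. Let $d\beta'=-d\beta$ on $[0,\tau]$, and $d\beta'=d\beta$ afterwards.

On $[0,\tau]$ we have $E|x|^2+E|x'|^2\le K\tau$ and

$$d(x-x')=\big(A(x-x')+2Bu\big)dt+G(x+x')d\beta.$$

Thus $E|x-x'|^2\le K\tau^2$ there. Afterwards the difference solves the unforced equation, so $\|x-x'\|\le K\tau$.

Choose $\nu=0$ and $\nu'=C(x-x')/\delta$, so that $y=y'$. With $m=\|\mathbf 1_{[0,\tau]}\|\ge\sqrt\tau$, inequality (C.2) gives

$$\gamma^*(\delta)\ge\frac{2m|Mu|-K\tau}{2m+K\tau/\delta}.$$

Letting $\tau\to0$ completes (a).

For the remaining steps, assume the hypotheses of (b) and fix a fully disturbed parameter value. Then $z=J(Cx+D\omega)+\bar Lx$.

**Step 4: infinite depth.** Choose $d_0\in\mathcal D$ with $\bar Ld_0\ne0$. Solving (A.1) on a basis gives linear maps $F_0,F_1$ on $\mathcal D$ such that, with

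$$P=G+HF_0,\qquad Q=GP+HF_1,$$

we have $(C+DF_0)\mathcal D=0$ and $Q\mathcal D\subset\mathcal D$. Define $\mathcal D$-valued processes, starting at zero, by

$$d\xi=(-\kappa\xi+\chi d_0)dt+Q\eta\,d\beta,\qquad d\eta=-\kappa\eta\,dt+\xi\,d\beta.$$

They have finite norms for a sufficiently large fixed $\kappa$.

Put $x_\pm=\pm\xi+P\eta$ and $\omega^0_\pm=\pm F_0\xi+F_1\eta$. The martingale part of $x_\pm$ is $(Gx_\pm+H\omega_\pm^0)\,d(\pm\beta)$. By (C.3), both processes are solutions of (1). With $\nu=0$, both have measurement $(CP+DF_1)\eta$.

However, $z_+-z_-=2\bar L\xi$ has nonzero mean. Since the construction does not depend on $\delta$, (C.2) gives a positive floor.

**Step 5: finite depth $k\ge1$.** Choose $d_0\in\mathcal D_{k-1}$ with $\bar Ld_0\ne0$, and a trajectory of (4) with $y_0=y_2=\dots=y_{2k-2}=0$. Put $\theta=\delta^{4^{-k}}$ and $\kappa_i=\theta^{-2^i}$, so that $\kappa_{i+1}=\kappa_i^2$ and $\kappa_{2k}=1/\delta$. With zero initial values, define

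$$\begin{aligned}
\zeta_0&=\theta\chi,\\
d\zeta_i&=-\kappa_i\zeta_i\,dt+\zeta_{i-1}\,d\beta\qquad(1\le i<2k),\\
dR&=-\kappa_{2k}R\,dt+(GR+\zeta_{2k-1}d_{2k})\,d\beta.
\end{aligned}$$

Itô's formula gives $\|\zeta_i\|\le\|\zeta_{i-1}\|/\sqrt{2\kappa_i}$, and therefore $\|\zeta_i\|\le K/\kappa_i$. For $1/\delta\ge2|G|^2$, it also gives $\|R\|\le K\delta$. In particular, all these processes and their drifts have norm at most $K$.

Set

$$x=\sum_{i<2k}\zeta_id_i+R,\qquad \omega^0=\sum_{i<2k}\zeta_iu_i,\qquad \nu=-CR/\delta.$$

The diffusion coefficient of $x$ is $\sum_{i<2k}\zeta_id_{i+1}+GR=Gx+H\omega^0$. By (C.3), this is a solution of (1) with $\|(\omega,\nu)\|\le K$ and

$$y=\sum_{i<2k,\ i\text{ odd}}\zeta_iy_i.$$

Repeat the construction with $(-\chi,-\beta)$. Then $\zeta_i'=(-1)^{i+1}\zeta_i$, so $y'=y$. The processes $R$, $R'$ and $\zeta_i$ for $i\ge1$ have zero mean. Hence $E(z-z')=2\theta\chi\bar Ld_0$, and (C.2) gives $\gamma^*(\delta)\ge\theta/K$.

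**Step 6: linear filters.** If $k\ge1$, there are $d_0,u_0$ with $Cd_0+Du_0=0$ and $\bar Ld_0\ne0$. Take $\nu=0$ and the deterministic input

$$\omega=\chi u_0+B^\sharp(\dot\chi d_0-\chi Ad_0-\chi Bu_0).$$

Then $Ex=\chi d_0$ and $Ey=0$. Every linear filter has $E\hat z=0$, whereas $Ez=\chi\bar Ld_0$. Its gain is therefore at least $\|\chi\|\,|\bar Ld_0|/\|\omega\|$. ∎

## Appendix D. Proof of Theorem 2

(a) We assign a cost to deterministic paths, prove an inequality for any two paths of finite cost, and let the filter fit a path of low cost to the data. Here $\|\cdot\|_0$ is the deterministic $L^2$ norm on the domain of a function.

**Step 1: the cost.** For $j\ge1$, put $\tau_j=2^{-j}$ and $I_j=(0,1-\tau_j)$. On $I_j$, let

$$\partial_jx(t)=\big(x(t+\tau_j)-x(t)\big)/\sqrt{\tau_j}.$$

Let $\Psi$ be the standard normal distribution function. Let $(t_l,\theta_l)_{l\ge1}$ enumerate the rational points of $(0,1)\times\Re$.

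A *candidate* consists of a parameter $\alpha$, a function $x\in L^2(0,1;\Re^n)$, and, for each $j$, a measurable scalar function $\xi_j$ and a square-integrable input $b_j$ on $I_j$. Define

$$e_j=\partial_jx-G(\alpha)x\xi_j-H(\alpha)b_j,\qquad m_{jl}=\int_{I_j\cap(0,t_l)}|x|\big(\mathbf 1_{\{\xi_j\le\theta_l\}}-\Psi(\theta_l)\big)dt.$$

Its cost $\mathcal N\ge0$ is given by

$$\mathcal N^2=\|x\|_0^2+\sum_j\Big[\tau_j^{1/2}\big(\|\partial_jx\|_0^2+\|b_j\|_0^2\big)+\tau_j^{-1/2}\Big(\|e_j\|_0^2+\sum_l2^{-l}m_{jl}^2\Big)\Big].$$

The cost is positively homogeneous in $(x,(b_j))$.

We claim that, under (P), for every $\eta>0$ there is $K_\eta>0$ such that any two candidates of finite cost satisfy

$$\|L(\alpha)x-L(\alpha')x'\|_0\le\eta(\mathcal N+\mathcal N')+K_\eta\|C(\alpha)x-C(\alpha')x'\|_0.\tag{D.1}$$

**Step 2: passage to a limit.** Suppose that (D.1) fails for some $\eta$. After scaling, there is a sequence of pairs with $\mathcal N+\mathcal N'=1$, for which the left side is at least $\eta$ and the difference of the $C$-outputs tends to zero.

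Each path satisfies $\|x(\cdot+\tau_j)-x\|_0\le\tau_j^{1/4}$. Binary expansion gives $\|x(\cdot+\tau)-x\|_0\le K\tau^{1/4}$ for all $\tau\in(0,1)$. A bounded subset of $L^2(0,1;\Re^n)$ is relatively compact if its translation differences tend uniformly to zero in $L^2(0,1-\tau)$ [19, Theorem 1].

A subsequence of the parameters and paths therefore converges, to limits $(\alpha,x)$ and $(\alpha',x')$. Write $G=G(\alpha)$, $G'=G(\alpha')$, and similarly for the other matrices. Then $Cx=C'x'$ almost everywhere, but $Lx\ne L'x'$ on a set of positive measure.

For each $j$, select a pair in the sequence whose parameters and paths are within $\tau_j$ of these limits. Denote its $j$th auxiliary functions by $\xi_j,b_j,\xi_j',b_j'$. The following properties, and their primed versions, hold as $j\to\infty$.

(i) On every subset of $\{x\ne0\}$ of positive measure, the law of $\xi_j$ under normalized Lebesgue measure tends to the standard normal law.

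(ii) $\operatorname{dist}(\partial_jx-Gx\xi_j,\operatorname{im}H)\to0$ in measure on $(0,1)$.

To prove (i), note that $|m_{jl}|\le2^{l/2}\tau_j^{1/4}$, and that replacing the selected path by $x$ changes $m_{jl}$ by at most $\tau_j$. The functions $|x|\mathbf 1_{(0,t)}$, with $t$ rational, span a dense subspace of $L^1(\{x\ne0\})$. Thus $\mathbf 1_{\{\xi_j\le\theta\}}$ converges weak-star to $\Psi(\theta)$ on $\{x\ne0\}$ for every rational $\theta$. This gives (i).

To prove (ii), let $(\tilde\alpha,\tilde x)$ be the selected parameter and path, and let $e_j$ be their residual. Then

$$\partial_jx-Gx\xi_j-Hb_j=e_j+\partial_j(x-\tilde x)+(H(\tilde\alpha)-H)b_j+(G(\tilde\alpha)\tilde x-Gx)\xi_j.$$

The first three terms tend to zero in $L^2$. The last tends to zero in measure on $\{x\ne0\}$, where $\xi_j$ is tight by (i). On $\{x=0\}$, continuity of translations in $L^1$ shows that $\partial_jx=0$ outside a set whose measure tends to zero. This gives (ii).

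**Step 3: the contradiction.** Put

$$p=(x,x'),\quad \mathbf G_s=\operatorname{diag}(G,sG'),\quad \mathcal H=\operatorname{im}H\times\operatorname{im}H',\quad \mathbf C=[C\ \ {-C'}],\quad \mathbf L=[L\ \ {-L'}].$$

Among the subspaces $W\subset\ker\mathbf C$ for which

$$T_W=\{t:p(t)\in W,\ \mathbf Lp(t)\ne0\}$$

has positive measure, choose one of least dimension.

Let $(v,v')$ be orthogonal to $W+\mathcal H$. For all $t\in T_W$ outside a set whose measure tends to zero, $t+\tau_j$ also lies in $T_W$. At such times, $v^T\partial_jx+v'^T\partial_jx'=0$. By (ii),

$$g\xi_j+g'\xi_j'\to0\ \text{ in measure on }T_W,\qquad g=v^TGx,\quad g'=v'^TG'x'.\tag{D.2}$$

We show that $|g|=|g'|$ almost everywhere on $T_W$. Otherwise, after possibly exchanging the two paths, there are constants $0<\lambda_1<\lambda_2<\lambda_3$ and a subset of positive measure on which $|g'|\le\lambda_1$ and $|g|\ge\lambda_3$.

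By (i), the proportion of this subset where $|g\xi_j|>\lambda_3$ has lower limit at least $2\Psi(-1)$. The proportion where $|g'\xi_j'|>\lambda_2$ has upper limit at most $2\Psi(-\lambda_2/\lambda_1)$; here we also use that $g'=0$ where $x'=0$. The second number is strictly smaller, contradicting (D.2).

Apply this to a countable dense set of vectors $(v,v')$. For almost every $t\in T_W$, the product of the two linear forms defined by $\mathbf G_1p(t)$ and $\mathbf G_{-1}p(t)$ vanishes identically on $(W+\mathcal H)^\perp$. One of the forms must vanish identically. Thus, for some fixed $s$, the subspace

$$W'=\{p\in W:\mathbf G_sp\in W+\mathcal H\}$$

has $T_{W'}$ of positive measure. Minimality gives $W'=W$.

Every $p_0\in W$ can therefore be continued to a sequence in $W$ with $p_{i+1}\in\mathbf G_sp_i+\mathcal H$. Writing $p_i=(d_i,s^id_i')$ gives (14). Condition (P) now implies $\mathbf LW=0$, a contradiction. This proves (D.1).

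**Step 4: the true trajectory has finite cost.** Shift the window $[t-1,t]$ to $[0,1]$. The true state defines a candidate with

$$\xi_j=\partial_j\beta,\qquad b_j(\tau)=\tau_j^{-1/2}\int_\tau^{\tau+\tau_j}\omega\,d\beta.$$

Let $q(t)$ be the integral of $E(|x|^2+|\omega|^2)$ over the window. Itô's isometry and Fubini's theorem give

$$E\|\partial_jx\|_0^2+E\|b_j\|_0^2\le Kq(t),\qquad E\|e_j\|_0^2\le K\tau_jq(t).$$

Values of the integrand of $m_{jl}$ are orthogonal at times at least $\tau_j$ apart, as one sees by conditioning at the later time. Hence $Em_{jl}^2\le2\tau_jq(t)$. Summing gives

$$E\mathcal N^2\le Kq(t).\tag{D.3}$$

**Step 5: the filter.** Fix $0<\eta<1$. Given the shifted measurement window $y^t$, assign to each candidate the score

$$\mathcal J=\eta\mathcal N+K_\eta\|y^t-C(\alpha)x\|_0.$$

Fix a countable list of candidates whose triples $(\alpha,x,\mathcal N)$ are dense among those of finite cost. If $y^t\ne0$, the infimum of $\mathcal J$ is positive, because $\mathcal N\ge\|x\|_0$. Select the first listed candidate whose score is less than twice that infimum. If $y^t=0$, select a zero candidate. This selection is Borel measurable.

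Denote the selected parameter and path by $(\hat\alpha,\hat x)$, and set

$$\hat z(t)=\frac1\eta\int_{1-\eta}^1L(\hat\alpha)\hat x(\tau)\,d\tau.$$

By (D.1), $\|L(\alpha)x-L(\hat\alpha)\hat x\|_0$ is at most three times the score of the true candidate. Therefore

$$|\hat z(t)-\mathcal A_\eta z(t)|\le3\eta^{-1/2}\big(\eta\mathcal N+K_\eta\delta\|\nu^t\|_0\big).$$

Using (D.3), (2), and $\|z-\mathcal A_\eta z\|\le K\sqrt\eta\,\|\omega\|$, we obtain

$$\gamma^*(\delta)\le K\sqrt\eta+3K_\eta\delta/\sqrt\eta.$$

Letting first $\delta\to0$ and then $\eta\to0$ proves (a).

(b) Let (P) fail at $(\alpha,\alpha',s)$, and use the notation of Step 3. The initial pairs of sequences satisfying (14) form a subspace $W\subset\ker\mathbf C$ with $\mathbf G_sW\subset W+\mathcal H$. It contains a vector $p_0$ with $\mathbf Lp_0\ne0$.

Choose linear maps $F_0,F_0'$ on $W$ such that, for all $p=(x,x')\in W$,

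$$Tp=\big(Gx+HF_0p,\ s(G'x'+H'F_0'p)\big)\in W.$$

For $2\kappa>|T|^2$, the equation

$$dp=(-\kappa p+\chi p_0)dt+Tp\,d\beta,\qquad p(0)=0,$$

has a $W$-valued solution of finite norm. By (C.3), its components solve (1) at $\alpha$ and $\alpha'$, with Wiener processes $\beta$ and $s\beta$. With zero sensor noise their measurements agree, while $z-z'=\mathbf Lp$ has nonzero mean. Inequality (C.2) completes the proof. ∎

## Appendix E. Proof of Theorem 3

(a) Apply Corollary 1 with input $(\omega,f)$, measurement feedthrough $[D\ \ F]$, $L=0$ and $M=[0\ \ I]$. The enlarged plant is fully disturbed. Condition 1 is the first stated condition, and it implies that $F$ is injective. Condition 2 says that $y_i+F\varphi_i=0$ at all even $i$ forces $\varphi_0=0$. This is the second stated condition.

(b) Append $f$ to the state. The enlarged plant is ESMS and fully disturbed. Its noise matrix is $\operatorname{diag}(G,0)$, its measurement matrix is $[C\ \ I]$, and its estimated output matrix is $[0\ \ I]$. By Corollary 1, perfect reconstruction is equivalent to

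$$CG^{2j}d=0\ \text{ for all }j\ge1\quad\Longrightarrow\quad Cd=0.\tag{E.1}$$

Suppose that (16) holds. Decompose $\Re^n=\ker G^n\oplus\operatorname{im}G^n$. The first summand contributes to no output, so we may assume $d\in\operatorname{im}G^n$. There $G^2$ is invertible. By the Cayley–Hamilton theorem, $d$ is a linear combination of the vectors $G^{2j}d$ with $j\ge1$. Hence (E.1) holds.

Conversely, suppose that $d\in\ker G^n$ and $Cd\ne0$. Let $j$ be the largest index with $CG^{2j}d\ne0$. Then $G^{2j}d$ violates (E.1).

Finally, $[0\ \ I]=J_0[C\ \ I]$ forces $C=0$, which proves the statement about linear filters. ∎
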